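\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Chebotar\"ev's theorem and the uncertainty principle\\ without a bound on the characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

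\begin{abstract}
The known finite field versions of Chebotar\"ev's theorem need a characteristic that is large in terms of the prime size $p$ of the Fourier matrix. We prove two results that need no such bound. Over every field, the supports of a nonzero vector and of its Fourier transform have product larger than $p(\log p)^{1/7}$, unless one of them has size $(1-o(1))p$. This improves the square root bound of Donoho and Stark by an unbounded factor. Moreover, for each $k$ and all but finitely many $p$, all $k\times k$ minors are nonzero in every characteristic that is a primitive root modulo $p$. For almost all $p$ and all these characteristics, Tao's additive uncertainty principle follows in the whole range where the product of the supports is at most $p(\log p)^{1/7}$.

\medskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11T06, 11B30, 15B33, 43A25, 94B15.
\end{abstract}

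\section{Introduction}
Fix an odd prime $p$ and a field $\K$ that contains a primitive $p$-th root of unity $\omega$. The Fourier matrix and the Fourier transform of $f\in\K^p$ are
\[
F_p=\left(\omega^{ab}\right)_{a,b\in\F_p}\in\K^{p\times p},\qquad \hat f=F_pf,
\]
and $\|f\|_0$ is the size of the support of $f$. In characteristic zero, the possible supports of $f$ and $\hat f$ are completely understood.

\begin{theorem}[Chebotar\"ev, Tao; see \cite{Evans,Tao}]\label{th:classical}
For $\K=\C$, no minor of $F_p$ vanishes. Equivalently, $\|f\|_0+\|\hat f\|_0\ge p+1$ for all $f\neq0$.
\end{theorem}

This stays true in characteristic $q$ if $q$ is very large compared with $p$. It is false if $p>2q^2$, see Example~\ref{ex:QR}. What holds over every field is the much weaker inequality of Donoho and Stark \cite{DS,BS},
\begin{equation}\label{eq:DS}
\|f\|_0\,\|\hat f\|_0\ge p,\qquad\text{and hence}\qquad \|f\|_0+\|\hat f\|_0\ge2\sqrt p .
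\end{equation}
We ask how much more of Theorem~\ref{th:classical} survives when nothing is assumed about the size of $q$, and obtain three answers.

\begin{theorem}[See Section~\ref{sec:all}]\label{th:all}
There is an absolute constant $p_0$ such that the following holds for all $p\ge p_0$ and all $\K$. If $f\in\K^p$ is nonzero and
\begin{equation}\label{eq:range}
\|f\|_0\,\|\hat f\|_0\le p(\log p)^{1/7},
\end{equation}
then $k=\min(\|f\|_0,\|\hat f\|_0)$ is at most $2(\log p)^{1/7}$, and
\[
\max(\|f\|_0,\|\hat f\|_0)\ge p-2p^{1-1/k}=(1-o(1))p .
\]
In particular, every nonzero $f\in\K^p$ satisfies $\|f\|_0+\|\hat f\|_0\ge2\sqrt p\,(\log p)^{1/14}$.
\end{theorem}

\begin{theorem}[See Section~\ref{sec:minors}]\label{th:minors}
For each $k\ge2$ there is a set $E_k$ of at most $\exp(O(k^2\log k))$ primes, none larger than $(2k)^{(2k+1)4^k}$, with the following property. If $p\notin E_k$ and $q$ is any prime with $\ord_p(q)=p-1$, then all $k\times k$ minors of $F_p$ are nonzero in characteristic $q$.
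\end{theorem}

\begin{theorem}[See Section~\ref{sec:minors}]\label{th:tao}
Let $p$ be larger than an absolute constant, let $\K$ have characteristic $q$ with $\ord_p(q)=p-1$, and let $f\ne0$ satisfy \eqref{eq:range}. Then $\|f\|_0+\|\hat f\|_0\ge p-2(\log p)^{2/7}$. The sharp inequality
\[
\|f\|_0+\|\hat f\|_0\ge p+1
\]
holds unless $p$ lies in a fixed set of primes with $O(\exp((\log x)^{1/3}))$ elements up to $x$. It holds for these primes too if $\|f\|_0\|\hat f\|_0\le\frac14p\log\log p$.
\end{theorem}

These statements compare with earlier work as follows.
\begin{enumerate}
\item Zhang \cite{Zhang} proved that all minors are nonzero if $\ord_p(q)=p-1$ and $q$ exceeds a rapidly growing function of $p$. He also refuted the earlier claim that the order condition alone suffices. By Theorem~\ref{th:minors} and Corollary~\ref{cor:finite}, that claim is correct for minors of any fixed size, up to finitely many pairs $(p,q)$.
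\item Emmrich and Kunis \cite{EK}, whose paper is our starting point, lowered Zhang's bound. Caragea, Lee, Malikiosis, and Pfander \cite{CLMP} treated all orders of $q$, see also \cite{MR}. For fixed $q$, each of these bounds covers only finitely many $p$.
\item Feng, Hollmann, and Xiang \cite{FHX} sharpened the product bound in \eqref{eq:DS} over all fields by an additive term of size at most $\|f\|_0$. We know of no published improvement by an unbounded factor that is valid over all fields.
\item For very sparse $f$, it is known that $\hat f$ has almost full support, see \cite{Kelley,QRS} and Lemma~\ref{lem:basic}. These results require $\|f\|_0=o(\log p)$. The new content of Theorem~\ref{th:all} concerns all larger supports, such as $\|f\|_0\approx\|\hat f\|_0\approx\sqrt p$.
\item For $q=2$, minors inside the first few rows of $F_p$ were studied in connection with array codes \cite{BBV}. In Theorem~\ref{th:minors}, both the rows and the columns are arbitrary.
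\end{enumerate}

Small characteristic is the case that matters for cyclic codes, see \cite{EKL,BS} and Corollary~\ref{cor:codes}. Our bound remains far from the linear one sought there. On the other hand, the range \eqref{eq:range} is optimal up to the exponent of the logarithm if there are infinitely many Mersenne primes, see Example~\ref{ex:mersenne}.

Section~\ref{sec:pre} collects known tools. In Section~\ref{sec:all}, we turn a vector with two small supports into many linear recurrences of sparse Laurent polynomials. Their lowest terms produce more arithmetic progressions in the supports than an incidence theorem permits. In Section~\ref{sec:minors}, we show that one term in the Leibniz expansion of a small minor cannot cancel. This rests on a geometric lemma about optimal matchings in the complex plane.

\section{Prerequisites}\label{sec:pre}
Logarithms are natural unless a base is shown. Since $\K$ contains $\omega$, its characteristic is not $p$. The inversion formula $\hat{\hat f}(a)=pf(-a)$ therefore lets us exchange $f$ and $\hat f$. We often use that a nonzero Laurent polynomial with exponents in $[-T,T]$ has at most $2T$ nonzero roots. Small exponents are provided by Dirichlet's principle.

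\begin{lemma}\label{lem:dirichlet}
For $c_1,\ldots,c_N\in\F_p$ there are $u\in\F_p^\times$ and integers $e_i\equiv uc_i \pmod p$ with $|e_i|\le p^{1-1/N}$.
\end{lemma}

\begin{proof}
We may assume $c\ne0$. The vectors in $\Z^N$ that reduce to a multiple of $c$ form a lattice of covolume $p^{N-1}$. By Minkowski's theorem, it contains some $e\neq0$ with $\|e\|_\infty\le p^{1-1/N}<p$. This vector is nonzero modulo $p$.
\end{proof}

\begin{lemma}[See \cite{DS,BS,Kelley}]\label{lem:basic}
Let $f\in\K^p$ and $k=\|f\|_0\ge1$.
\begin{enumerate}
\item[(i)] For $s\in\F_p$ and $\delta\in\F_p^\times$, the values $\hat f(s+j\delta)$, $0\le j<k$, are not all zero. In particular, \eqref{eq:DS} holds.
\item[(ii)] The vector $\hat f$ has at most $2p^{1-1/k}$ zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
The Vandermonde matrix with nodes $\omega^{a\delta}$, $a\in\supp f$, is invertible. This gives the first claim, and averaging over $s$ gives \eqref{eq:DS}. For (ii), choose $e_a\equiv ua$ for $a\in\supp f$ by Lemma~\ref{lem:dirichlet}. The nonzero Laurent polynomial $\sum_af(a)X^{e_a}$ takes the value $\hat f(ut)$ at $\omega^t$.
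\end{proof}

The only deep result that we need is an incidence bound of Stevens and de Zeeuw.

\begin{theorem}[{See \cite[Theorem 4]{SdZ}}]\label{th:SdZ}
There are absolute constants $c_1,C_1>0$ with the following property. Let $J,Y\subseteq\F_p$ with $|J|\le|Y|$, and consider $L$ lines in $\F_p^2$, where $|J||Y|^2\le L^3$ and $|J|L\le c_1p^2$. Then these lines have at most $C_1(|J|^{3/4}|Y|^{1/2}L^{3/4}+L)$ incidences with $J\times Y$.
\end{theorem}

Given integers $R\le n$, call $(x,y)\in\F_p^2$ \emph{rich for $Y$} if $x+jy\in Y$ for at least $R$ indices $j\in\{0,\ldots,n-1\}$.

\begin{corollary}\label{cor:rich}
There is an absolute integer $C_0\ge2$ such that, whenever $C_0\le R\le n\le|Y|$ and $C_0n^3|Y|^2\le R^2p^2$, at most $C_0n^3|Y|^2/R^4$ pairs are rich for $Y$.
\end{corollary}

\begin{proof}
The rich pairs describe $L$ distinct lines, each with at least $R$ points in $\{0,\ldots,n-1\}\times Y$. If $L^3<n|Y|^2$, then $L\le|Y|\le n^3|Y|^2/R^4$. Assume the contrary. Two points determine a line, so $L\binom R2\le\binom n2|Y|^2$, and thus $nL\le2p^2/C_0$. For large $C_0$, Theorem~\ref{th:SdZ} applies and $R\ge2C_1$. We obtain $RL\le2C_1n^{3/4}|Y|^{1/2}L^{3/4}$, which is the claim once $C_0\ge(2C_1)^4$.
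\end{proof}

\section{The uncertainty principle over arbitrary fields}\label{sec:all}
Let $v$ be the $X$-adic valuation of $\K((X))$. Thus $v(V)$ is the lowest exponent of $V$, and $v(0)=\infty$. We first show, by a standard Newton polygon decomposition, that the valuations of a linear recurrence sequence often lie on one line.

\begin{lemma}\label{lem:recurrence}
Let $m,R\ge1$ be integers and $n=(R+2)m$. Let $V_0,\ldots,V_{n-1}\in\K((X))$, no $m$ consecutive of which are all zero. Suppose that
\[
\sum_{i=0}^mc_iV_{j+i}=0,\qquad 0\le j<n-m,
\]
with $c_0,\ldots,c_m\in\K((X))$ not all zero. Then at least $R$ of the points $(j,v(V_j))\in\R^2$, $V_j\ne0$, are collinear.
\end{lemma}

\begin{proof}
Divide $\sum_ic_iY^i$ by the largest possible power of $Y$ and normalize it. This gives a monic polynomial $P$ of degree at most $m$ with $P(0)\ne0$. The $V_j$ satisfy the recurrence with characteristic polynomial $P$ on an interval of indices that contains $J=\{m,\ldots,n-m-1\}$. Hence there is a two-sided solution $(W_j)_{j\in\Z}$ of this recurrence with $W_j=V_j$ for $j\in J$. Since $|J|=Rm\ge m$, we have $W\neq0$.

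The field $\K((X))$ is complete. By the theory of the Newton polygon \cite[Chapter II, \S6]{Neukirch}, we can write $P=\prod_\nu P_\nu$ over this field, where $P_\nu$ is monic of degree $\mu_\nu\ge1$, all roots of $P_\nu$ have the same valuation $\beta_\nu$, and the $\beta_\nu$ are distinct. The factors are coprime, so $W=\sum_\nu W^{(\nu)}$, where $W^{(\nu)}$ solves the recurrence given by $P_\nu$. We keep only the nonzero summands, say $h$ of them.

Fix $\nu$ and put $w_j=v(W_j^{(\nu)})-\beta_\nu j$. The coefficient of $Y^i$ in $P_\nu$ has valuation at least $(\mu_\nu-i)\beta_\nu$, with equality for $i=0$ and $i=\mu_\nu$. Solving the recurrence for its last and for its first term gives
\[
w_{j+\mu_\nu}\ge\min(w_j,\ldots,w_{j+\mu_\nu-1}),\qquad w_j\ge\min(w_{j+1},\ldots,w_{j+\mu_\nu}).
\]
So the minimum of $\mu_\nu$ consecutive terms $w_j$ is a finite constant $\kappa_\nu$. With $\ell_\nu(j)=\kappa_\nu+\beta_\nu j$, this means that $v(W_j^{(\nu)})\ge\ell_\nu(j)$ for all $j$, with equality at least once among any $\mu_\nu$ consecutive indices.

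Let $J_\nu$ be the interval of those $j\in J$ at which $\ell_\nu$ is strictly smaller than all other $\ell_{\nu'}$. The minimum of $h$ affine functions with distinct slopes has at most $h-1$ break points. Therefore
\[
\sum_\nu|J_\nu|\ge Rm-h+1>\sum_\nu(R\mu_\nu-1),
\]
and $|J_\nu|\ge R\mu_\nu$ for some $\nu$. This interval contains $R$ indices with $v(W_j^{(\nu)})=\ell_\nu(j)$. At these indices all other summands have larger valuation, so $v(V_j)=\ell_\nu(j)$.
\end{proof}

The main result of this section is the following quantitative form of Theorem~\ref{th:all}.

\begin{theorem}\label{th:quantitative}
Put $C=16C_0$. Let $f\in\K^p$ be nonzero and let $m$ be a positive integer with
\[
\|f\|_0\,\|\hat f\|_0\le\frac{mp}2\qquad\text{and}\qquad p\ge(4m+4)^{Cm^6}.
\]
Then $\min(\|f\|_0,\|\hat f\|_0)<Cm^5$.
\end{theorem}

\begin{proof}
Write $A=\supp f$, $B=\supp\hat f$, and $N=|A||B|$, so that $p\le N\le mp/2$. Set
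\[
R=8C_0m^4,\qquad n=(R+2)m\le2Rm=Cm^5,
\]
and assume for a contradiction that $|A|,|B|\ge n$.

\emph{Step 1: a projection of $A\times B$.} For $\lambda\in\F_p^\times$ and $s\in\F_p$, let $r(s)$ be the number of $(a,b)\in A\times B$ with $a+\lambda b=s$. Two different pairs give the same sum for at most one $\lambda$. We can thus fix $\lambda$ such that $\sum_sr(s)^2\le N+N(N-1)/(p-1)$. By the Cauchy--Schwarz inequality and $N\ge p$,
\[
|\supp r|\ge\frac{N(p-1)}{N+p-2}\ge\frac p2 .
\]
Since $r$ has mean at most $m/2$, the set $T=\{s: r(s)\le m\}$ has more than $p/2$ elements. In particular, there is some $s_*$ with $1\le r(s_*)\le m$.

\emph{Step 2: a function that is sparse in each variable.} Consider the following variant of the short-time Fourier transform:
\[
U(s,t)=\sum_{a+\lambda b=s}f(a)\hat f(b)\,\omega^{at},\qquad s,t\in\F_p .
\]
Its Fourier transform in the first variable is
\[
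\sum_sU(s,t)\,\omega^{s\xi}=\sum_{a,b}f(a)\hat f(b)\,\omega^{a(t+\xi)+\lambda b\xi}=p\,\hat f(t+\xi)f(-\lambda\xi).
\]
As $\xi$ varies, $(-\lambda\xi,t+\xi)$ runs through all solutions of $a+\lambda b=\lambda t$. So the right-hand side is nonzero for exactly $r(\lambda t)$ values of $\xi$. By inversion,
\begin{equation}\label{eq:columns}
U(\cdot,t)=\hat g_t\quad\text{for some } g_t\in\K^p\text{ with }\|g_t\|_0=r(\lambda t).
\end{equation}

\emph{Step 3: recurrences.} Call $(s,\delta)\in\F_p\times\F_p^\times$ \emph{light} if $\sum_{j=0}^{n-1}r(s+j\delta)\le nm$. This sum has mean at most $nm/2$, so at least $p(p-1)/2$ pairs are light. Fix one of them.

At most $nm$ elements $a\in A$ occur in the representations $a+\lambda b=s+j\delta$ with $b\in B$ and $0\le j<n$. For these elements, Lemma~\ref{lem:dirichlet} gives $u\in\F_p^\times$ and integers $e_a\equiv ua$ with
\[
|e_a|\le p^{1-1/(nm)}\le\frac p{4(m+1)} .
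\]
Define Laurent polynomials
\[
V_j(X)=\sum_{\substack{(a,b)\in A\times B\\ a+\lambda b=s+j\delta}}f(a)\hat f(b)X^{e_a},\qquad0\le j<n .
\]
They satisfy $V_j(\omega^t)=U(s+j\delta,ut)$. Consider the Hankel matrix $H(X)=(V_{j+i}(X))$ with $0\le j<n-m$ and $0\le i\le m$.

If $\lambda ut\in T$, then \eqref{eq:columns} shows that $j\mapsto V_j(\omega^t)$ is a linear combination of at most $m$ geometric sequences. Hence $H(\omega^t)$ has rank at most $m$. Every minor of $H(X)$ of size $m+1$ therefore has more than $p/2$ nonzero roots. Its exponents lie in $[-p/4,p/4]$, so it is zero. Thus the columns of $H(X)$ are linearly dependent over $\K(X)$.

Next choose $t$ with $\lambda ut=s_*$. By \eqref{eq:columns} and Lemma~\ref{lem:basic}(i), no $m$ consecutive values $V_j(\omega^t)$ are all zero. So the $V_j$ satisfy both hypotheses of Lemma~\ref{lem:recurrence}.

\emph{Step 4: counting progressions.} We obtain $R$ indices $j$ and pairs $(a_j,b_j)\in A\times B$ with $a_j+\lambda b_j=s+j\delta$, such that the integer points $(j,e_{a_j})$ are collinear. Collinearity persists modulo $p$, and the indices are distinct modulo $p$ because $n\le|A|\le p$. After division by $u$, we find $x,y\in\F_p$ with $a_j=x+jy$ for these $R$ indices. Define $x',y'$ by
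\[
(s,\delta)=(x,y)+\lambda(x',y').
\]
Then $b_j=x'+jy'$ for the same indices. Hence every light pair is determined by a pair that is rich for $A$ together with a pair that is rich for $B$.

For $Y\in\{A,B\}$ we have $n\le|Y|\le mp/(2n)$, and so $C_0n^3|Y|^2\le C_0Rm^3p^2/2\le R^2p^2$. Corollary~\ref{cor:rich} applies to both sets and yields
\[
\frac{p(p-1)}2\le\frac{C_0^2n^6N^2}{R^8}\le\frac{16C_0^2m^8p^2}{R^2}=\frac{p^2}4 .
\]
This is false for $p\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
For large $p$, Theorem~\ref{th:quantitative} applies with $m=\lceil2(\log p)^{1/7}\rceil$ and gives $k=O((\log p)^{5/7})$. By Lemma~\ref{lem:basic}(ii), applied to $f$ or to $\hat f$, the larger support has at least $p-2p^{1-1/k}=(1-o(1))p$ elements. This is at least $p/2$, so \eqref{eq:range} gives $k\le2(\log p)^{1/7}$. The last claim is now clear if \eqref{eq:range} holds. Otherwise it follows from the inequality of arithmetic and geometric means.
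\end{proof}

The same proof works for every exponent below $1/6$ in place of $1/7$.

\begin{corollary}\label{cor:codes}
Consider a nonzero cyclic code of prime length $p\ge p_0$, dimension $\kappa$, and minimum distance $d$, over a field of characteristic other than $p$. Then $\kappa d>p(\log p)^{1/7}$ or $\max(\kappa,d)\ge(1-o(1))p$, uniformly in the field.
\end{corollary}

\begin{proof}
Adjoin $\omega$ to the field and let $f$ be a word of weight $d$. Its cyclic shifts span a space of dimension $\|\hat f\|_0$, so $\|\hat f\|_0\le\kappa$. Now apply Theorem~\ref{th:all}.
\end{proof}

\begin{example}[Simplex codes]\label{ex:mersenne}
Let $p=2^r-1$ be prime, let $\K=\F_{2^r}$, and let $f$ be the indicator vector of $\{1,2,4,\ldots,2^{r-1}\}$. Then $\hat f(t)$ is the trace of $\omega^t$ over $\F_2$. Hence $\|f\|_0=\log_2(p+1)$ and $\|\hat f\|_0=(p+1)/2$. If there are infinitely many Mersenne primes, the exponent $1/7$ in Theorem~\ref{th:all} therefore cannot be replaced by $1$.
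\end{example}

\section{Chebotar\"ev's theorem in small characteristic}\label{sec:minors}
A minor of $F_p$ with rows $a_1,\ldots,a_k$ and columns $b_1,\ldots,b_k$ is a signed sum of powers of $\omega$ with exponents $\sum_ia_ib_{\sigma(i)}$. We look for an exponent that belongs to just one permutation $\sigma$, since its coefficient $\pm1$ survives in every characteristic. For real numbers, the rearrangement inequality provides such a permutation. Residues modulo $p$ can in general only be modelled by complex numbers, so we need a substitute in $\C$.

\begin{lemma}\label{lem:plane}
Let $\alpha_1,\ldots,\alpha_k\in\C$ be distinct, let $\beta_1,\ldots,\beta_k\in\C$ be distinct, and put $S(\sigma)=\sum_i\alpha_i\beta_{\sigma(i)}$. Then each vertex of the convex hull of the numbers $S(\sigma)$ is attained by exactly one permutation.
\end{lemma}

\begin{proof}
Let $z$ be a vertex. After rotating the $\beta_j$, we may assume that $z$ is the only point of the hull with maximal real part. Call $\sigma$ \emph{optimal} if $\Re S(\sigma)$ is maximal, or equivalently if $S(\sigma)=z$.

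Suppose that there are two optimal permutations, and choose two that differ in the least possible number $m$ of places. After relabelling, they are the identity and some $\tau$. The difference $S(\tau)-S(\mathrm{id})$ is the sum of the corresponding differences for the cycles of $\tau$, and none of these has positive real part. So each cycle is optimal, and by minimality we may assume $\tau=(1\,2\,\ldots\,m)$. From now on, we use only the indices $1,\ldots,m$ and read them cyclically. We have
\begin{equation}\label{eq:cycle}
\sum_{i=1}^m\alpha_i(\beta_{i+1}-\beta_i)=0 .
\end{equation}
For $m=2$ this reads $(\alpha_1-\alpha_2)(\beta_2-\beta_1)=0$. Hence $m\ge3$.

By the real part of \eqref{eq:cycle}, there are $\gamma_j\in\R$ such that the affine functions $g_j(x)=\Re(\beta_jx)+\gamma_j$ on $\C$ satisfy $g_i(\alpha_i)=g_{i+1}(\alpha_i)$ for all $i$. For $j\notin\{i,i+1\}$, the cycle $\rho=(j\ \ j+1\ \ldots\ i)$ has length between $2$ and $m-1$, so it is not optimal. Therefore
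\begin{equation}\label{eq:strict}
g_j(\alpha_i)-g_i(\alpha_i)=\sum_{l=1}^m\left(g_{\rho(l)}(\alpha_l)-g_l(\alpha_l)\right)=\Re\left(S(\rho)-S(\mathrm{id})\right)<0 .
\end{equation}
Put $g=\max_jg_j$. By \eqref{eq:strict}, the maximum at $\alpha_i$ is attained exactly by $g_i$ and $g_{i+1}$. Since $m\ge3$, it is attained only by $g_i$ on the open segment $I_i$ from $\alpha_{i-1}$ to $\alpha_i$. These segments are thus pairwise disjoint and contain none of $\alpha_1,\ldots,\alpha_m$. So they form a simple closed polygon, which bounds a connected open set $\Omega$.

We compute the outward flux $\Phi$ of $\nabla g$ through this polygon in two ways. Near each point of $I_i$ we have $g=g_i$. With a sign that depends only on the orientation, the imaginary part of \eqref{eq:cycle} gives
\[
\Phi=\pm\sum_{i=1}^m\Im\left(\beta_i(\alpha_i-\alpha_{i-1})\right)=0 .
\]
On the other hand, the sets $Z_j=\{g=g_j\}$ are convex polygonal regions with nonempty interiors that tile the plane. On a common edge of $Z_j$ and $Z_l$, the vector $\nabla g_l-\nabla g_j$ is normal to the edge, points into $Z_l$, and has length $|\beta_l-\beta_j|$. Apply the divergence theorem to the constant field $\nabla g_j$ on $\Omega\cap Z_j$ and sum over $j$. This gives
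\[
\Phi=\sum_{j<l}|\beta_l-\beta_j|\cdot\operatorname{length}(\Omega\cap Z_j\cap Z_l).
\]
Hence all these lengths vanish, and only finitely many points of $\Omega$ lie in more than one region. Removing them leaves $\Omega$ connected, so $\overline\Omega\subseteq Z_j$ for a single $j$. This is impossible, because $I_i$ does not meet $Z_j$ for $i\ne j$.
\end{proof}

The next lemma transfers this to $\F_p$. Lifting results of this kind are known, see Grosu \cite{Grosu}, and the bound is of the type given by arithmetic B\'ezout inequalities. We include a direct proof, which also counts the exceptional primes.

\begin{lemma}\label{lem:lift}
Let $L\ge2$ be an integer, and let $\mathcal G\subset\Z[x_1,\ldots,x_n]$ be a finite set of polynomials of degree at most $2$ whose coefficient vectors have $\ell^1$-norm at most $L$. Put $H=L^{(n+1)2^n}$. There is a set $E$ of at most $(|\mathcal G|+n)^{n+1}\log_2H$ primes, none larger than $H$, with the following property. For every prime $p\notin E$ and every $c\in\F_p^n$, there are $\zeta\in\C^n$ and a ring homomorphism $\Z[\zeta_1,\ldots,\zeta_n]\to\F_p$, $\zeta_i\mapsto c_i$, such that each element of $\mathcal G$ that vanishes at $c$ also vanishes at $\zeta$.
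\end{lemma}

\begin{proof}
Let $g=(g_0,\ldots,g_n)$ be a tuple with entries in $\mathcal G\cup\{x_1,\ldots,x_n\}$. For $N\ge1$ put $M=\binom{N+n+1}{n+1}$. There are $(H+1)^M$ polynomials $G\in\Z[T_0,\ldots,T_n]$ of degree at most $N$ with coefficients in $\{0,\ldots,H\}$. Each $G(g)$ has degree at most $2N$ and coefficients of modulus at most $HML^N$. As $N\to\infty$, the logarithm of the number of possible $G(g)$ is therefore at most
\[
\binom{2N+n}n\log(2HML^N+1)=(1+o(1))M\log H .
\]
For large $N$, two of them coincide. Their difference gives $G_g\neq0$ with coefficients in $[-H,H]$ and $G_g(g)=0$. Let $D_g\ne0$ be the coefficient of its lexicographically smallest monomial, where the exponent of $T_0$ is compared first. Let $E$ consist of the prime divisors of all $D_g$. This set satisfies both bounds.

Now let $p\notin E$, and let $\mathfrak m$ be the kernel of the evaluation $\Z[x]\to\F_p$ at $c$. We construct prime ideals $0=\mathfrak p_0\subsetneq\mathfrak p_1\subsetneq\ldots$ inside $\mathfrak m$. As long as $p\notin\mathfrak p_s$ and there is some $g_s\in(\mathcal G\cap\mathfrak m)\setminus\mathfrak p_s$, let $\mathfrak p_{s+1}\subseteq\mathfrak m$ be a prime that is minimal over $\mathfrak p_s+(g_s)$. Since $\Z[x]$ is a catenary domain, Krull's principal ideal theorem shows that $\mathfrak p_s$ has height $s$. So the construction stops at some $s\le n+1$.

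If $p\notin\mathfrak p_s$, then $\mathcal G\cap\mathfrak m\subseteq\mathfrak p_s$, and $\Z[x]/\mathfrak p_s$ is a finitely generated domain of characteristic zero. It embeds into $\C$, and the images $\zeta_i$ of the variables are as required.

Suppose instead that $p\in\mathfrak p_s$. Then $\mathfrak p_s/(p)$ has height $s-1$ in $\F_p[x]$, so $\Z[x]/\mathfrak p_s$ has transcendence degree $n+1-s$ over $\F_p$. Complete $g_0,\ldots,g_{s-1}$ to a tuple $g$ by variables $g_s,\ldots,g_n$ that are algebraically independent in this quotient. Put $G^{(0)}=G_g$, and let $G^{(i+1)}\in\Z[T_{i+1},\ldots,T_n]$ be the coefficient of the lowest power of $T_i$ that occurs in $G^{(i)}$.

We claim that $G^{(i)}(g)\in\mathfrak p_i$ for $i\le s$. This is clear for $i=0$. To pass from $i$ to $i+1$, first cancel the lowest power of $g_i\notin\mathfrak p_i$, and then use $g_i\in\mathfrak p_{i+1}$. For $i=s$, algebraic independence forces $p$ to divide every coefficient of $G^{(s)}$. One of them is $D_g$, which contradicts $p\notin E$.
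\end{proof}

We define $E_k$ as the set given by Lemma~\ref{lem:lift} for $n=L=2k$ and the polynomials
\begin{equation}\label{eq:relations}
\sum_{i=1}^kx_iy_{\sigma(i)}-\sum_{i=1}^kx_iy_{\tau(i)},
\end{equation}
where $\sigma,\tau$ run through all permutations. There are at most $k!^2$ of them, so $E_k$ obeys the bounds in Theorem~\ref{th:minors}.

\begin{lemma}\label{lem:unique}
Let $p\notin E_k$, and let $\{a_1,\ldots,a_k\}$ and $\{b_1,\ldots,b_k\}$ be $k$-element subsets of $\F_p$. Then some residue equals $\sum_ia_ib_{\sigma(i)}$ for exactly one permutation $\sigma$.
\end{lemma}

\begin{proof}
Lift $(a,b)$ to $(\alpha,\beta)\in\C^{2k}$ by Lemma~\ref{lem:lift}. The $\alpha_i$ are distinct because their images are, and so are the $\beta_j$. Let $\sigma$ attain a vertex in Lemma~\ref{lem:plane}. If $\tau$ gives the same residue, then \eqref{eq:relations} vanishes at $(a,b)$, and hence at $(\alpha,\beta)$. Thus $\tau=\sigma$.
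\end{proof}

As in \cite{Zhang,EK}, the order condition enters through the conjugates of $\omega$.

\begin{proof}[Proof of Theorem~\ref{th:minors}]
The minor with rows $a_i$ and columns $b_j$ is $D(\omega)$, where
\[
D(X)=\sum_\sigma\sgn(\sigma)X^{\left(\sum_ia_ib_{\sigma(i)}\right)\bmod p}\in\F_q[X].
\]
This polynomial has degree less than $p$. It has a coefficient $\pm1$ by Lemma~\ref{lem:unique}, and $D(1)=0$ since $k\ge2$. If $D(\omega)=0$, then all $p-1$ conjugates of $\omega$ over $\F_q$ are roots as well. This gives $p$ roots, which is impossible.
\end{proof}

\begin{remark}\label{rem:ranges}
For large $p$, we have $p>(2k)^{(2k+1)4^k}$ whenever $k\le\frac12\log\log p$, so Theorem~\ref{th:minors} covers all minors up to this size. The bound on $|E_k|$ gives more for most primes. For a small absolute $c>0$ and all but $O(\sqrt x)$ primes $p\le x$, it covers all sizes $k\le c(\log p/\log\log p)^{1/2}$.
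\end{remark}

\begin{corollary}\label{cor:finite}
For each $k$, there are only finitely many pairs of primes $(p,q)$ with $\ord_p(q)=p-1$ for which a $k\times k$ minor of $F_p$ vanishes in characteristic $q$.
\end{corollary}

\begin{proof}
We may assume $k\ge2$, and then $p\in E_k$. For $q$ we use a norm argument as in \cite{CLMP}. The corresponding complex minor is nonzero by Theorem~\ref{th:classical}. It is divisible by the inert prime $q$, so its norm is at least $q^{p-1}$ in modulus. Hadamard's inequality bounds each of its $p-1$ conjugates by $k^{k/2}$. Hence $q\le k^{k/2}$.
\end{proof}

For the exceptional primes, a weaker statement is available in a wide range.

\begin{lemma}\label{lem:quadratic}
Let $\K$ have characteristic $q$ with $\ord_p(q)=p-1$. If $k=\|f\|_0\ge2$ and $p\ge(4k)^{k^3}$, then $\hat f$ has at most $\binom k2$ zeros.
\end{lemma}

\begin{proof}
Let $A=\supp f$ and suppose that $\hat f$ vanishes on a set $Z$ of size $\binom k2+1$. Lemma~\ref{lem:dirichlet} gives integers $e_{ab}\equiv uab$ with $|e_{ab}|\le p/(4k)$ for $a\in A$ and $b\in Z$. The matrix $(X^{e_{ab}})$ has rank less than $k$ at the $p$-th root of unity $\eta$ with $\eta^u=\omega$. Its $k\times k$ minors have coefficients in $\F_q$ and exponents in $[-p/4,p/4]$. They vanish at the $p-1$ conjugates of $\eta$, so they are zero.

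Thus there are $c_a\in\F_q(X)$, not all zero, with $\sum_ac_aX^{e_{ab}}=0$ for all $b\in Z$. In each of these sums, two nonzero terms have the same valuation. The same pair $a\ne a'$ occurs for two elements $b\neq b'$. Then $e_{ab}-e_{a'b}=e_{ab'}-e_{a'b'}$, and so $(a-a')(b-b')=0$ in $\F_p$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tao}]
By symmetry, let $k=\|f\|_0\le\|\hat f\|_0$. The case $k=1$ is trivial. Theorem~\ref{th:all} gives $k\le2(\log p)^{1/7}$ and $\|\hat f\|_0\ge p/2$. The first claim now follows from Lemma~\ref{lem:quadratic}.

If $p\notin E_k$, then $\hat f$ has at most $k-1$ zeros by Theorem~\ref{th:minors}, which is the sharp inequality. The remaining primes $p\le x$ lie in the union of the sets $E_k$ with $k\le2(\log x)^{1/7}$. This union has at most $\exp(O((\log x)^{2/7}\log\log x))$ elements. Finally, $\|f\|_0\|\hat f\|_0\le\frac14p\log\log p$ implies $k\le\frac12\log\log p$, and then $p\notin E_k$ by Remark~\ref{rem:ranges}.
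\end{proof}

Some restriction on the size of the minors is necessary, by a standard argument for MDS codes.

\begin{example}\label{ex:QR}
Let $p>2q^2$, and take the $k=(p-1)/2$ rows of $F_p$ indexed by the nonzero squares. The map $x\mapsto x^{q^2}$ permutes these rows, so their reduced echelon form has entries in $\F_{q^2}$. If all maximal minors were nonzero, this form would be $(I\mid M)$, where no entry and no $2\times2$ minor of $M$ vanishes. The entrywise quotients of the first two rows of $M$ would be $(p+1)/2$ distinct elements of $\F_{q^2}$. Hence a minor of size $(p-1)/2$ vanishes in characteristic $q$.
\end{example}

\subsection{Characteristics of smaller order}
Lemma~\ref{lem:unique} does not involve the characteristic. It therefore also gives a criterion in the nonprimitive case discussed in \cite[Section 4.1]{EK}, and this criterion depends on $q$ only through its order. It even allows arbitrary nonzero weights.

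\begin{theorem}\label{th:weights}
Let $p\notin E_k$, and let $\K_0\subseteq\K$ be a subfield with $[\K_0(\omega):\K_0]>2kp^{1-1/k^2}$. Then
\[
\det\left(w_{ij}\,\omega^{a_ib_j}\right)_{i,j=1,\ldots,k}\ne0
\]
for all distinct $a_1,\ldots,a_k\in\F_p$, all distinct $b_1,\ldots,b_k\in\F_p$, and all $w_{ij}\in\K_0^\times$. In particular, all $k\times k$ minors of $F_p$ are nonzero in every characteristic $q$ with $\ord_p(q)>2kp^{1-1/k^2}$.
\end{theorem}

\begin{proof}
Choose $e_{ij}\equiv ua_ib_j$ with $|e_{ij}|\le p^{1-1/k^2}$ by Lemma~\ref{lem:dirichlet}, and put $D(X)=\det(w_{ij}X^{e_{ij}})$. By Lemma~\ref{lem:unique}, one term of its Leibniz expansion has an exponent that no other term has. So $D$ is a nonzero Laurent polynomial over $\K_0$ with at most $2kp^{1-1/k^2}$ nonzero roots. The determinant in question is $D(\eta)$, where $\eta$ is the $p$-th root of unity with $\eta^u=\omega$. Since $\eta$ has $[\K_0(\omega):\K_0]$ distinct conjugates over $\K_0$, it is not a root.
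\end{proof}

\begin{example}
A condition on the order cannot be omitted, even for $k=3$. The complex minor with rows and columns $\{0,1,3\}$ is a Vandermonde determinant times $1+\omega+\omega^3$. The norm of this factor is $\frac13\prod_\theta|\theta^p-1|$, where $\theta$ runs through the roots of $X^3+X+1$. One root lies inside the unit circle and two lie outside, so the norm tends to infinity. It is congruent to $3^{p-1}$ modulo $p$. For every large $p$, it therefore has a prime divisor $q\neq p$, and a $3\times3$ minor of $F_p$ vanishes in characteristic $q$.
\end{example}

\end{document}
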